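# An elementary proof of asymptotic normality for distinct non-zero canonical correlations and their directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical correlation analysis (CCA) can be carried out with any positive-definite estimate of a scatter matrix. Suppose that the dimensions are fixed, the estimate is asymptotically normal at rate $\sqrt n$, and the true matrix is positive-definite with distinct non-zero canonical correlations. The main theorem of Langworthy, Stephens, Gilmore and Fine (2021) says that the estimates of these correlations and of their directions are then jointly asymptotically normal, and it gives their linear expansions. We give a short, self-contained proof which does not use differentiability of eigenvectors. In population canonical coordinates, the estimating equations are rearranged exactly into pairs of scalar equations. Together with the normalization, one pair for each coordinate gives the consistency, rate and expansion of the directions. The two sets of variables may have different sizes, and any number of the remaining canonical correlations may be zero. We also correct misprints in the expansions as stated in the author manuscript.

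**Keywords:** Asymptotic normality; canonical correlation analysis; Kendall's tau; scatter matrix; transelliptical distributions

**2020 MSC:** Primary 62H20, Secondary 62E20

## 1. Introduction

Canonical correlation analysis (CCA), due to Hotelling [9], summarizes the dependence between two random vectors through a few pairs of linear combinations. The canonical directions and correlations depend only on a scatter matrix, so the sample covariance matrix can be replaced by a robust or rank based estimate. Langworthy et al. [12] use this to develop CCA for distributions with an elliptical copula, estimating the scatter matrix from Kendall's tau. Their asymptotic confidence intervals rest on their Theorem 2.2, which transfers asymptotic normality from the scatter estimate to distinct non-zero canonical correlations and their directions.

The large sample theory of CCA has been studied by many authors. Anderson [1] treats the sample covariance matrix of normal data, and Taskinen et al. [16] treat affine equivariant scatter estimates for elliptical data by means of influence functions. Eaton and Tyler [4] obtain the limiting distribution of the correlations from a general result on singular values. Fine [5] gives an operator treatment which allows non-normal data and multiple correlations, and Cupidon et al. [2] study regularized functional CCA through analytic functions of operators. Recently Tran and Li [17] have considered the leading directions for normal data of growing dimension.

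The proof in [12] follows the algebra of [1]. It takes as known that the estimated directions and correlations are differentiable functions of the scatter estimate, and applies the delta method. It then identifies the limit by linearizing and combining several matrix equations. The differentiability is true, but it is the substantial part of the theorem. It is usually established by the implicit function theorem, as in Magnus [15], or by contour integration of the resolvent, as in Kato [10]. Greenbaum et al. [6] give complete versions of both arguments, and de Leeuw [3] gives derivative formulas for the generalized eigenproblems that arise in CCA.

We show that this step can be left out. Once the estimation error of the scatter matrix is moved to the right hand side, the estimating equations become $2\times2$ linear systems whose right hand sides are bounded in probability. We solve these systems exactly and only afterwards take limits. The proof uses elementary matrix algebra, the continuous mapping theorem and Slutsky's theorem. The only fact it needs about perturbations is the continuity of the real roots of a polynomial, which we prove where it is used.

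The device of keeping the estimated eigenvalue in an exact identity is not new. It underlies Brillouin–Wigner perturbation theory, and it is used for principal components by Hall and Horowitz [7] and by Kokoszka and Reimherr [11]. The latter derive asymptotic normality in this way, and theirs is the closest earlier argument that we know. The use of population canonical coordinates is taken from [1, 12]. Our contribution is to apply the device directly to the two coupled equations of CCA, with their estimated normalizations, which proves the whole theorem of [12] in about a page.

Section 2 gives the notation, the theorem and its consequence for Kendall's tau. Section 3 explains the corrections to the printed expansions. Section 4 compares the proof with earlier ones, and the proofs are in the Appendix.

## 2. Rank correlation methodology

Let $Z=(X^\top,Y^\top)^\top$, where $X$ has $p$ entries and $Y$ has $q$ entries. The dimensions $p$ and $q$ are fixed throughout. The model of interest in [12] is the following one, from Liu et al. [14].

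**Definition 2.1** (Transelliptical distributions) The vector $Z$ is transelliptical with scatter matrix $P_Z$ if there are strictly increasing functions $f_1,\dots,f_{p+q}$ for which $\{f_1(Z_1),\dots,f_{p+q}(Z_{p+q})\}^\top$ has a characteristic function of the form $t\mapsto\psi(t^\top P_Zt)$. Here $P_Z$ is positive-semidefinite with unit diagonal.

This model is needed only for Corollary 2.1.1. Until then,

$$P_Z=\begin{pmatrix}P_{XX}&P_{XY}\\ P_{YX}&P_{YY}\end{pmatrix}$$

may be any symmetric positive-definite matrix. Its canonical correlations are the singular values of $P_{XX}^{-1/2}P_{XY}P_{YY}^{-1/2}$. Write $\lambda_1\ge\dots\ge\lambda_r>0$ for the non-zero ones, set $\lambda_i=0$ for $i>r$, and let $\Lambda_r=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. The singular value decomposition provides invertible matrices $A=(a_1,\dots,a_p)$ and $B=(b_1,\dots,b_q)$ such that

$$A^\top P_{XX}A=I_p,\qquad B^\top P_{YY}B=I_q,\qquad A^\top P_{XY}B=\Lambda_{r,pq}=\begin{pmatrix}\Lambda_r&0\\0&0\end{pmatrix}.$$

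Fix any such pair. The canonical directions are the columns of $A_r=(a_1,\dots,a_r)$ and $B_r=(b_1,\dots,b_r)$.

Let $P_Z^*$ be a symmetric positive-definite estimate of $P_Z$, with its dependence on the sample size $n$ suppressed. In canonical coordinates its blocks are

$$P_{UU}^*=A^\top P_{XX}^*A,\qquad P_{UV}^*=P_{VU}^{*\top}=A^\top P_{XY}^*B,\qquad P_{VV}^*=B^\top P_{YY}^*B.$$

We number Equations (1)–(11) to agree with [12].

**Definition 2.2** (Estimated correlations and directions) For $j\in\{1,\dots,r\}$, let $g_j=(g_{1j},\dots,g_{pj})^\top$ and $h_j=(h_{1j},\dots,h_{qj})^\top$ satisfy

$$P_{UV}^*h_j=\lambda_j^*P_{UU}^*g_j,\qquad P_{VU}^*g_j=\lambda_j^*P_{VV}^*h_j,\tag{1}$$

where $\lambda_j^*$ is the $j$th largest root $t$, counting multiplicity, of

$$\begin{vmatrix}-tP_{UU}^*&P_{UV}^*\\ P_{VU}^*&-tP_{VV}^*\end{vmatrix}=0.\tag{2}$$

The matrices $G=(g_1,\dots,g_r)$ and $H=(h_1,\dots,h_r)$ are normalized by

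$$G^\top P_{UU}^*G=I_r,\qquad H^\top P_{VV}^*H=I_r,\qquad g_{jj}\ge0.\tag{3}$$

The estimated directions are $a_j^*=Ag_j$ and $b_j^*=Bh_j$. We collect the estimates in $\Lambda_r^*=\operatorname{diag}(\lambda_1^*,\dots,\lambda_r^*)$, $A_r^*=AG$ and $B_r^*=BH$.

Solutions exist by the singular value decomposition of $P_{UU}^{*\,-1/2}P_{UV}^*P_{VV}^{*\,-1/2}$. All roots of (2) are real: they are the singular values of this matrix, their negatives, and $|p-q|$ further zeros. Since $A$ and $B$ are invertible, the estimates are the usual canonical correlations and directions of $P_Z^*$. The condition $g_{jj}\ge0$ selects the common sign of $a_j^*$ and $b_j^*$. If the solution is not unique, any measurable choice may be used.

Finally, define the scaled errors

$$W_{UU}=\sqrt n(P_{UU}^*-I_p),\qquad W_{UV}=W_{VU}^\top=\sqrt n(P_{UV}^*-\Lambda_{r,pq}),\qquad W_{VV}=\sqrt n(P_{VV}^*-I_q).$$

An entry of a vector or matrix is read as zero if its row index exceeds the number of rows. This convention lets us treat $p=q$ and $p\ne q$ together.

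**Theorem 2.1** (Asymptotic normality of CCA; Theorem 2.2 of [12], with misprints corrected) *Let $P_Z$ be positive-definite with non-zero canonical correlations $\lambda_1>\dots>\lambda_r>0$, where $1\le r\le\min(p,q)$. Suppose that $P_Z^*$ is positive-definite and that*

$$\sqrt n\begin{pmatrix}\operatorname{vec}(P_{XX}^*-P_{XX})\\ \operatorname{vec}(P_{XY}^*-P_{XY})\\ \operatorname{vec}(P_{YY}^*-P_{YY})\end{pmatrix}\to_d N_{p^2+pq+q^2}(0,\Theta),$$

*where $\Theta$ may be singular. Let $J_Z$ be the block diagonal matrix with blocks $A^\top\otimes A^\top$, $B^\top\otimes A^\top$ and $B^\top\otimes B^\top$. Then*

$$w_n=\begin{pmatrix}\operatorname{vec}(W_{UU})\\ \operatorname{vec}(W_{UV})\\ \operatorname{vec}(W_{VV})\end{pmatrix}\to_d N_{p^2+pq+q^2}(0,J_Z\Theta J_Z^\top).\tag{4}$$

*For each $j\in\{1,\dots,r\}$,*

$$\sqrt n(\lambda_j^*-\lambda_j)=W_{UV,jj}-\frac{\lambda_j}{2}(W_{UU,jj}+W_{VV,jj})+o_p(1),\tag{5}$$

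$$\sqrt n(g_{jj}-1)=-\frac12W_{UU,jj}+o_p(1),\tag{6}$$

$$\sqrt n(h_{jj}-1)=-\frac12W_{VV,jj}+o_p(1).\tag{7}$$

*For $i\ne j$, with $i\le p$ in (8) and $i\le q$ in (9),*

$$\sqrt n\,g_{ij}=\frac{\lambda_jW_{UV,ij}+\lambda_iW_{VU,ij}-\lambda_i\lambda_jW_{VV,ij}-\lambda_j^2W_{UU,ij}}{\lambda_j^2-\lambda_i^2}+o_p(1),\tag{8}$$

$$\sqrt n\,h_{ij}=\frac{\lambda_jW_{VU,ij}+\lambda_iW_{UV,ij}-\lambda_i\lambda_jW_{UU,ij}-\lambda_j^2W_{VV,ij}}{\lambda_j^2-\lambda_i^2}+o_p(1).\tag{9}$$

*The directions satisfy*

$$\sqrt n(a_j^*-a_j)=\sum_{i=1}^pa_i\sqrt n\{g_{ij}-1(i=j)\},\tag{10}$$

$$\sqrt n(b_j^*-b_j)=\sum_{i=1}^qb_i\sqrt n\{h_{ij}-1(i=j)\}.\tag{11}$$

*Consequently $\sqrt n\operatorname{vec}(\Lambda_r^*-\Lambda_r)$, $\sqrt n\operatorname{vec}(A_r^*-A_r)$ and $\sqrt n\operatorname{vec}(B_r^*-B_r)$ converge jointly to a normal distribution with mean zero and covariance matrix $LJ_Z\Theta J_Z^\top L^\top$. Here $L$ is the matrix of the linear function of $w_n$ obtained from (5)–(11) by omitting the remainders. It depends only on $A$, $B$ and $\Lambda_r$.*

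The proof is given in the Appendix. To apply the theorem to ranks, let $z_1,\dots,z_n$ be observations of $Z$, with $z_{ik}$ the $i$th entry of $z_k$, and put

$$\hat\tau_{ij}=\binom n2^{-1}\sum_{k<l}\operatorname{sign}(z_{ik}-z_{il})\operatorname{sign}(z_{jk}-z_{jl}).$$

Let $\hat P_Z$ have unit diagonal and off-diagonal entries $\sin(\pi\hat\tau_{ij}/2)$. Let $\tilde P_Z$ be any symmetric positive-definite estimate which equals $\hat P_Z$ whenever $\hat P_Z$ is positive-definite.

**Corollary 2.1.1** (CCA based on Kendall's tau; Corollary 2.2.1 of [12]) *Let $z_1,\dots,z_n$ be iid from a transelliptical distribution with continuous margins. Suppose that $P_Z$ is positive-definite and has $r\ge1$ non-zero canonical correlations, all distinct. Then $\tilde P_Z$ satisfies the hypotheses of Theorem 2.1, and all of its conclusions hold with $P_Z^*=\tilde P_Z$.*

## 3. The constants in the expansions

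Our comparisons refer to the author manuscript of [12]. The statement there has denominator $4\lambda_j^2$ in (5), denominator $4$ in (6) and (7), and denominator $(\lambda_i^2-\lambda_j^2)^2$ in (8) and (9). These are the squares of the correct denominators, which are $2\lambda_j$, $-2$ and $\lambda_j^2-\lambda_i^2$. In addition, two terms in the numerator of (5) appear there as a product. These are misprints, since Equations (19)–(22) in the Appendix of [12] lead to the expansions of Theorem 2.1. We have also made the signs in (1) agree with (2), and written $J_Z$ and the dimension in (4) as the definition of $w_n$ requires.

An example with an explicit solution shows that the corrections are necessary. Take $p=r=1$, $q=2$ and $0<\lambda<1$, and let

$$P(t)=e^t\begin{pmatrix}1&\lambda+t&t\\ \lambda+t&1&0\\ t&0&1\end{pmatrix}.$$

Set $P_Z=P(0)$, $A=1$, $B=I_2$ and $P_Z^*=P(t_n)$, where $\sqrt n\,t_n\to_dN(0,1)$ and $t_n$ is truncated so that $P(t_n)$ is positive-definite. Then

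$$\lambda_1^*=\{(\lambda+t_n)^2+t_n^2\}^{1/2},\qquad g_{11}=e^{-t_n/2},\qquad h_1=\frac{e^{-t_n/2}}{\lambda_1^*}\begin{pmatrix}\lambda+t_n\\ t_n\end{pmatrix}.$$

To first order, $\lambda_1^*-\lambda$ equals $t_n$, both $g_{11}-1$ and $h_{11}-1$ equal $-t_n/2$, and $h_{21}$ equals $t_n/\lambda$. These values agree with Theorem 2.1. The printed formulas would give $(1+\lambda)t_n/(2\lambda)$, $t_n/4$ and $t_n/\lambda^3$, respectively.

As a second check, let $Z$ be normal with mean zero and covariance matrix $P_Z$, and let $P_Z^*$ be the sample covariance matrix. Write $U=A^\top X$ and $V=B^\top Y$. By the central limit theorem, the limiting variances in (5) and (8) are the variances of

$$U_jV_j-\frac{\lambda_j}{2}(U_j^2+V_j^2)\qquad\text{and}\qquad\frac{\lambda_jU_i(V_j-\lambda_jU_j)+\lambda_iV_i(U_j-\lambda_jV_j)}{\lambda_j^2-\lambda_i^2}.$$

These equal

$$(1-\lambda_j^2)^2\qquad\text{and}\qquad\frac{(1-\lambda_j^2)(\lambda_i^2+\lambda_j^2-2\lambda_i^2\lambda_j^2)}{(\lambda_j^2-\lambda_i^2)^2},$$

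which are the classical values; see [1] and, for the second expression with $j=1$, [17, Section 3.2].

## 4. Discussion

A complete proof by differentiation has three parts. It constructs a smooth branch of solutions, by checking that a Jacobian is invertible or by integrating a resolvent. It shows that this branch coincides with the ordered and normalized estimates. It then linearizes the equations and solves for the derivative. The proof in the Appendix has no counterpart of the first part, and of the second it keeps only the convergence of $\lambda_j^*$. The third part becomes a $2\times2$ elimination. Because this elimination is performed on exact equations, it also shows that the remainders are negligible.

One could instead apply a result for principal components, such as that of [11], to the symmetric matrix $P_{XX}^{*\,-1/2}P_{XY}^*P_{YY}^{*\,-1}P_{YX}^*P_{XX}^{*\,-1/2}$. This requires expansions of an inverse, an inverse square root and their product. The eigenvectors must then be transformed back, and the directions for $Y$ recovered with matching signs. Working with (1) directly avoids these steps. The zero canonical correlations need no separate treatment either, since for $i>r$ the determinant of the $2\times2$ system tends to $\lambda_j^2>0$.

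The argument gives a little more than Theorem 2.1. For a given $j$, the derivation of (5)–(9) uses the normality and distinctness assumptions only through two facts: $w_n=O_p(1)$, and $\lambda_j>0$ differs from every $\lambda_i$ with $i\ne j$. The expansions for a simple non-zero correlation therefore remain valid when other correlations are tied, and when $w_n$ has a non-normal limit. We make no claim about the limiting distribution of estimates of tied or zero correlations, or about growing dimensions. These cases also lie outside the theorem of [12].

## Appendix - Proof of theorems

**Proof of Theorem 2.1** The identity $\operatorname{vec}(A^\top MB)=(B^\top\otimes A^\top)\operatorname{vec}(M)$ shows that $w_n$ is $J_Z$ times the vector in the hypothesis. This gives (4), and so all the matrices $W$ are $O_p(1)$. Equations (10) and (11) restate $a_j^*=Ag_j$ and $b_j^*=Bh_j$. Now fix $j\le r$.

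*Step 1: $\lambda_j^*\to_p\lambda_j$, and $g_j$ and $h_j$ are $O_p(1)$.* Among polynomials $t^d+c_1t^{d-1}+\dots+c_d$ with only real roots, the ordered roots are continuous in the coefficients. Indeed, if the coefficients converge then the roots stay bounded, because their squares sum to $c_1^2-2c_2$. Every limit point of the ordered roots factorizes the limiting polynomial, and is therefore its ordered list of roots.

The polynomial in (2), divided by its leading coefficient, has coefficients converging in probability to those of $t^{p+q-2r}\prod_{i\le r}(t^2-\lambda_i^2)$. Hence $\lambda_j^*\to_p\lambda_j$. Also, (3) gives

$$1=g_j^\top P_{UU}^*g_j\ge(1-\|W_{UU}\|/\sqrt n)\,\|g_j\|^2,$$

where $\|W_{UU}\|$ is the spectral norm. Thus $g_j=O_p(1)$, and in the same way $h_j=O_p(1)$.

*Step 2: exact identities.* Put

$$u=W_{UV}h_j-\lambda_j^*W_{UU}g_j,\qquad v=W_{VU}g_j-\lambda_j^*W_{VV}h_j.$$

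Both vectors are $O_p(1)$ by Step 1. Substitute $P_{UU}^*=I_p+W_{UU}/\sqrt n$, and the corresponding expressions for the other blocks, into (1). The $i$th rows of the two equations become

$$\sqrt n(\lambda_j^*g_{ij}-\lambda_ih_{ij})=u_i,\qquad \sqrt n(\lambda_j^*h_{ij}-\lambda_ig_{ij})=v_i.\tag{12}$$

This holds for all $i\le\max(p,q)$, since a missing row reads $0=0$. For $i\ne j$, eliminating one unknown at a time gives

$$(\lambda_j^{*2}-\lambda_i^2)\sqrt n\,g_{ij}=\lambda_j^*u_i+\lambda_iv_i,\qquad(\lambda_j^{*2}-\lambda_i^2)\sqrt n\,h_{ij}=\lambda_j^*v_i+\lambda_iu_i.\tag{13}$$

For $i=j$, adding the two equations gives

$$(g_{jj}+h_{jj})\sqrt n(\lambda_j^*-\lambda_j)=u_j+v_j.\tag{14}$$

The normalization $g_j^\top P_{UU}^*g_j=1$ can be written as

$$(1+g_{jj})\sqrt n(g_{jj}-1)=-g_j^\top W_{UU}g_j-\sqrt n\sum_{i\ne j}g_{ij}^2,\tag{15}$$

and the same identity holds with $h$ and $W_{VV}$ in place of $g$ and $W_{UU}$.

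*Step 3: limits.* For $i\ne j$ we have $\lambda_j^{*2}-\lambda_i^2\to_p\lambda_j^2-\lambda_i^2\ne0$, so (13) shows that $g_{ij}$ and $h_{ij}$ are $O_p(n^{-1/2})$. The last term of (15) is therefore $o_p(1)$, both for $g$ and for $h$. Since $1+g_{jj}\ge1$, it follows from (15) that $g_{jj}\to_p1$. The second equation of (12) with $i=j$ gives $\lambda_j^*h_{jj}=\lambda_jg_{jj}+o_p(1)$, and since $\lambda_j>0$ we also have $h_{jj}\to_p1$.

Thus $g_j$ and $h_j$ converge in probability to the $j$th coordinate vectors. As the matrices $W$ are $O_p(1)$,

$$u_i=W_{UV,ij}-\lambda_jW_{UU,ij}+o_p(1),\qquad v_i=W_{VU,ij}-\lambda_jW_{VV,ij}+o_p(1),$$

$$g_j^\top W_{UU}g_j=W_{UU,jj}+o_p(1),\qquad h_j^\top W_{VV}h_j=W_{VV,jj}+o_p(1).$$

Insert these into (13)–(15) and divide by the first factor on each left hand side. These factors have the non-zero limits $\lambda_j^2-\lambda_i^2$, $2$ and $2$. Then (13) gives (8) and (9), Equation (14) gives (5) because $W_{VU,jj}=W_{UV,jj}$, and the two versions of (15) give (6) and (7).

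Finally, stacking (5)–(11) over $j\le r$ shows that the joint vector of scaled errors equals $Lw_n+o_p(1)$. Its limiting distribution follows from (4) and Slutsky's theorem. $\square$

**Proof of Corollary 2.1.1** We use two published results. First, an elliptical vector with continuous margins and a scatter matrix $(\rho_{ij})$ with unit diagonal has Kendall's tau $\tau_{ij}=(2/\pi)\arcsin(\rho_{ij})$ [13]. Second, for iid observations, a finite vector of U-statistics with square integrable kernels, centered at its mean and multiplied by $\sqrt n$, converges to a possibly singular normal distribution with mean zero [8].

Kendall's tau is unchanged by strictly increasing transformations of the margins, so the first result applies to $Z$. The second applies to the $\hat\tau_{ij}$, which have bounded kernels and means $\tau_{ij}$. A Taylor expansion of $\sin(\pi\tau/2)$ in each entry then shows that $\sqrt n(\hat P_Z-P_Z)$ has a normal limit with mean zero. The positive-definite matrices form an open subset of the symmetric matrices, so $\Pr(\tilde P_Z=\hat P_Z)\to1$. Hence $\sqrt n(\tilde P_Z-P_Z)$ has the same limit, and Theorem 2.1 applies. $\square$
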